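\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sums of i.i.d.\ Log-Concave Variables Have the Intersection Property up to a Gamma Band}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $G$-transform, or signed root of twice the information divergence, is known to be almost Gaussian for several classical families. We determine exactly how far from Gaussian it can be for a sum $S$ of $n$ independent and identically distributed log-concave variables. If the summands have a density, then $G(S)$ lies in the stochastic ordering between the $G$-transform of a Gamma variable with shape $n$ and its mirror image. If they are integer valued, then the band between these two distribution functions meets every step of the distribution function of $G(S)$. The band is optimal for every $n$ and every significance level. In particular $P(S<x)\le\Phi(G(x)+1/(2\sqrt n))$ and $P(S\le x)\ge\Phi(G(x)-1/(2\sqrt n))$ for all $x$, with $x$ an integer in the discrete case. The bound at the mean is a sharp version of Gr\"unbaum's inequality for sums.
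\end{abstract}

\section{Choice of approximation}

Consider a sample of size $n$ from a one-dimensional exponential family, and let $S$ be the sum of the observations. A test can be based on the standardized sum, whose square is Pearson's statistic in the binomial case. It can also be based on the signed root $G(S)$ of the likelihood ratio statistic. In both cases the $p$-value is usually read from a Gaussian table, and one would like to know how wrong it can be.

Harremo\"es and Tusn\'ady \cite{HT} observed that the second approximation stays accurate far into the tails. They conjectured that binomial and Poisson variables have the \emph{intersection property}
\begin{equation}
P(S<x)\le\Phi(G(x))\le P(S\le x) \label{eq:int}
\end{equation}
at all integers $x$. They proved the second inequality for Gamma variables and outlined a proof for the Poisson case. The binomial case was settled by Zubkov and Serov \cite{ZS}, building on Alfers and Dinges \cite{AD}. Harremo\"es \cite{H14,H16} added inequalities for negative binomial and inverse Gaussian distributions, and Belomestny et al.\ \cite{BMN} obtained bounds with factors $1\pm\varepsilon$ for Dirichlet weighted sums. These results use explicit formulas for the family at hand.

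The authors of \cite{HT} also expressed the belief that the $G$-transform always brings a variable closer to the Gaussian, and they left open which distributions satisfy (\ref{eq:int}). They noted that log-concavity is not enough, since the geometric distribution fails.

We show that the geometric distribution, and its limit the exponential distribution, describe the worst failure that log-concavity allows. If the single curve $\Phi$ in (\ref{eq:int}) is widened to the band between the Gamma sum and its mirror image, then the property holds for every sum of i.i.d.\ log-concave variables. The band has Gaussian width at most $n^{-1/2}$ over the whole line, and it does not depend on the distribution of the summands.

For log-concave densities it is known that saddlepoint approximations have uniformly small relative error as $n\to\infty$ \cite{Jensen}. Our bounds hold at every sample size and are best possible. For $n=1$ the bound at the mean is Gr\"unbaum's constant $1/e$ \cite{Gr}, which has a discrete counterpart in \cite{AAMM}. The case $n=1$ can also be obtained from the tangent line bounds of reliability theory \cite{BP}, so the substance of our result is the dependence on $n$. Its first order term at the mean agrees with the known fact that a log-concave density has skewness at most $2$ \cite{BE}.

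\begin{notation}
The standard Gaussian density and distribution function are $\phi$ and $\Phi$. The variable $\Gamma_n$ is a sum of $n$ independent exponential variables with mean $1$. We put $L(u)=u-1-\ln u$.
\end{notation}

\section{The $G$-transform and the Gamma band}

A non-constant variable is called \emph{log-concave} in two cases. In the \emph{continuous case} it has a log-concave density. In the \emph{discrete case} its support is an interval of integers on which the logarithm of the point probabilities is concave.

We use the following standard facts; see \cite{SW}. In each case, log-concavity is preserved by convolution and by exponential tilting, and both tails are log-concave functions. The moment generating function is finite precisely on an open interval containing $0$. Projections of log-concave densities on $\mathbb R^d$ are log-concave, and so are non-degenerate weak limits of log-concave densities on $\mathbb R$.

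\begin{definition}
Let $D(x)=\sup_s\,(sx-\ln\E e^{sS})$. The \emph{$G$-transform} of $S$ is given by
\[
G(x)=\mathrm{sign}(x-\E S)\,(2D(x))^{1/2}.
\]
\end{definition}

In the interior of the convex hull of the support, $D(x)$ is the information divergence of the tilted distribution with mean $x$ from the distribution of $S$. For $\Gamma_n$ we have $D(nu)=nL(u)$. Let $T_n$ be the upper tail of the $G$-transform of $\Gamma_n$, so that
\[
T_n(w)=P(\Gamma_n\ge nu),\quad w=\mathrm{sign}(u-1)(2nL(u))^{1/2}.
\]
The function $T_n$ is continuous and decreasing, with $T_n(-\infty)=1$ and $T_n(\infty)=0$. Chernoff's bound gives $T_n(w)\le e^{-w^2/2}$ for $w\ge0$.

\begin{theorem}\label{thm:main}
Let $S$ be a sum of $n\ge1$ independent and identically distributed log-concave variables. Then
\begin{align}
P(S\ge x)&\ge T_n(G(x)),\label{eq:main}\\
P(S\le x)&\ge T_n(-G(x))\label{eq:mirror}
\end{align}
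for all real $x$ in the continuous case and for all integers $x$ in the discrete case.
\end{theorem}

The proof is given in Sections \ref{sec:wait} and \ref{sec:ext}. Inequality (\ref{eq:mirror}) is (\ref{eq:main}) applied to $-S$. Exponential summands give equality in (\ref{eq:main}) for every $x$, and their negatives give equality in (\ref{eq:mirror}). Geometric summands with large mean approach the exponential case. Hence neither bound can be improved at any value of $G$, in either the continuous or the discrete case.

We call the interval $[T_n(-w),\,1-T_n(w)]$ the \emph{Gamma band} at $w$. The theorem says that the band at $G(x)$ meets the step $[P(S<x),P(S\le x)]$. The next lemma measures the band. Its upper bound is from \cite{HT}.

\begin{lemma}\label{lem:band}
For all real $w$,
\[
1-\Phi\Big(w+\frac1{2\sqrt n}\Big)\le T_n(w)\le1-\Phi(w).
\]
\end{lemma}

\begin{IEEEproof}
Put $\eta=\mathrm{sign}(u-1)(2L(u))^{1/2}$ and $R(\eta)=\eta/(u-1)$. The function $R$ is smooth and positive, and $\dd u/\dd\eta=Ru$. The $G$-transform of $\Gamma_n$ therefore has a density proportional to $\phi(w)R(w/\sqrt n)$. The function $k=-R'/R$ satisfies
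\[
\eta k=R^2u-1=R^2+R\eta-1 .
\]
As $R^2u$ tends to $0$ at $-\infty$ and to $2$ at $+\infty$, we have $k\to0$ at both ends. Differentiation gives
\[
\eta k'=R-k(1+R^2+R^2u).
\]
At a critical point of $k$ this yields $0<k\le R/(1+R^2)\le1/2$. Hence $0\le k\le1/2$ everywhere.

The ratio of the density to $\phi(w)$ is thus decreasing, and its ratio to $\phi(w+1/(2\sqrt n))$ is increasing. A monotone likelihood ratio implies stochastic ordering.
\end{IEEEproof}

\begin{corollary}\label{cor:gauss}
Under the assumptions of Theorem \ref{thm:main},
\begin{align*}
P(S<x)&\le\Phi\big(G(x)+1/(2\sqrt n)\big),\\
P(S\le x)&\ge\Phi\big(G(x)-1/(2\sqrt n)\big).
\end{align*}
In the continuous case $Z=\Phi^{-1}(F(S))$, where $F$ is the distribution function of $S$, is a standard Gaussian with
\[
|G(S)-Z|\le\frac1{2\sqrt n}\quad\text{almost surely.}
\]
\end{corollary}

This follows at once from Theorem \ref{thm:main} and Lemma \ref{lem:band}. Since $T_n(0)=\frac12-\frac13(2\pi n)^{-1/2}+o(n^{-1/2})$, the constant $1/2$ cannot be replaced by a number below $1/3$. No bound of this kind holds for the standardized sum, whose Q-Q plot has unbounded distance from the diagonal already for $\Gamma_n$.

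Tilting preserves log-concavity, so the corollary applies to all members of an exponential family generated by a log-concave density. For $z>0$, the likelihood ratio confidence interval defined by $|G|\le z+1/(2\sqrt n)$ therefore has coverage at least $2\Phi(z)-1$ at every sample size.

The theorem also has a form that is free of dimension.

\begin{corollary}\label{cor:depth}
Let $S$ be a sum of $n$ i.i.d.\ vectors with a log-concave density on $\mathbb R^d$. Put $w=(2D(x))^{1/2}$, where $D(x)=\sup_s(\langle s,x\rangle-\ln\E e^{\langle s,S\rangle})$. Then
\[
T_n(w)\le\inf_{|\theta|=1}P(\langle S-x,\theta\rangle\ge0)\le1-T_n(-w).
\]
In particular, every half-space that contains $\E S$ has probability at least
\[
P(\Gamma_n\ge n)=e^{-n}\sum_{j<n}\frac{n^j}{j!},
\]
and this constant is best possible.
\end{corollary}

\begin{IEEEproof}
Let $G_\theta$ be the $G$-transform of $\langle S,\theta\rangle$. Then $\sup_\theta G_\theta(\langle x,\theta\rangle)=w$. Apply Theorem \ref{thm:main} to each projection and take the infimum over $\theta$. Equality at the mean holds when one coordinate of the summands is exponential.
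\end{IEEEproof}

\section{Rounded waiting times}\label{sec:wait}

The extremal summands turn out to be exponential waiting times and their integer parts. We say that $X$ is of \emph{waiting time type} in two cases:
\begin{itemize}
\item $X$ is an increasing affine function of $\Gamma_1$;
\item after an integer shift, $X$ is non-constant with generating function proportional to $(1+az)/(1-\rho z)$, where $a\ge0$ and $0\le\rho<1$.
\end{itemize}
The second case consists of the Bernoulli variables and the log-concave variables whose point probabilities are geometric from the second atom on.

In the first case (\ref{eq:main}) is an equality. We treat the second by differentiating along the exponential family, as in \cite{AD,ZS}. Related comparisons of negative binomial and Gamma distributions, which correspond to $a=0$, appear in \cite{H16}.

\begin{lemma}\label{lem:wait}
Inequality (\ref{eq:main}) holds if the summands are of waiting time type, $x$ is interior to the convex hull of the support of $S$, and $x$ is an integer in the discrete case.
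\end{lemma}

\begin{IEEEproof}
We consider the discrete case and write $x=m\ge1$. By continuity we may assume $a>0$ and $\rho>0$. Put
\[
q(z)=(1+az)(1-\rho z),\quad f(z)=\Big(\frac{1+az}{1-\rho z}\Big)^n=\sum_jf_jz^j,
\]
and $t_j=jf_j$. For $0<z<1/\rho$, let $P_z$ have point probabilities $f_jz^j/f(z)$. The distribution of $S$ is $P_1$.

Let $z_0$ be the parameter that gives mean $m$, and let
\[
\Delta(z)=\ln\frac{f(z)}{f(z_0)}-m\ln\frac z{z_0}
\]
be the divergence of $P_{z_0}$ from $P_z$. Define $u(z)$ by $nL(u)=\Delta$, with $u>1$ exactly when $z<z_0$. We must show that $F\ge H$, where
\[
F(z)=P_z(S\ge m),\qquad H(z)=P(\Gamma_n\ge nu(z)).
\]
Both functions increase from $0$ to $1$, so it suffices to show that $F'/H'$ is decreasing.

\emph{The derivatives.} The identity $qf'=n(a+\rho)f$ gives
\begin{equation}
t_{j+1}=n(a+\rho)f_j-(a-\rho)t_j+a\rho\,t_{j-1}.\label{eq:rec}
\end{equation}
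When we differentiate $1-F=\sum_{j<m}f_jz^j/f$, all but two terms cancel by (\ref{eq:rec}), and
\[
F'(z)=\frac{z^{m-1}(t_m+a\rho\,t_{m-1}z)}{q(z)f(z)} .
\]
With $b=n(a+\rho)/m-(a-\rho)$ we have
\[
\Delta'(z)=\frac{m(a\rho z^2+bz-1)}{zq(z)}=\frac{m(z-z_0)(1/z_0+a\rho z)}{zq(z)} .
\]
Further, $H'$ is a positive constant times $e^{-\Delta}\Delta'/(1-u)$. Hence $F'/H'$ is a positive constant times
\begin{equation}
\frac{t_m+a\rho\,t_{m-1}z}{1/z_0+a\rho z}\cdot\kappa(z),\qquad\kappa(z)=\frac{u(z)-1}{z_0-z}.\label{eq:ratio}
\end{equation}
Both factors are positive.

\emph{The first factor.} It is decreasing if $t_{m-1}/t_m\le z_0$, which is clear for $m=1$. For $m\ge2$ put $r=t_{m-1}/t_m$. The sequence $(t_j)$ is log-concave, as a product of two such sequences. Hence (\ref{eq:rec}) gives
\[
1/r\ge t_{m+1}/t_m=b+a\rho r .
\]
Thus $a\rho r^2+br-1\le0$, and so $r\le z_0$.

\emph{The second factor.} For $\kappa>0$ and $y<z_0+1/\kappa$ put
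\[
M(\kappa,y)=\frac{\kappa}{z_0+1/\kappa-y}.
\]
Both $M$ and $\partial M/\partial y$ increase with $\kappa$, and
\[
\frac{\dd}{\dd y}L\big(1+\kappa(z_0-y)\big)=(y-z_0)M(\kappa,y).
\]
Let $\kappa_0=1/(1/\rho-z_0)$. Partial fractions and $\Delta'(z_0)=0$ give
\[
\Delta'(y)/n=(y-z_0)\big(W(y)+M(\kappa_0,y)\big),
\]
where
\[
W(y)=\frac{\kappa_0}y+\frac{1}{(1+az_0)\,y\,(y+1/a)}
\]
is positive and decreasing. Integrating from $z_0$ to $z\ne z_0$, we see that $\kappa=\kappa(z)$ is a root of
\[
I(z,\kappa)=\int_0^1v\,\big[W(y)+M(\kappa_0,y)-M(\kappa,y)\big]\dd v ,
\]
where $y=z_0+v(z-z_0)$. The function $I$ is strictly decreasing in $\kappa$ and is positive at $\kappa_0$, so $\kappa(z)>\kappa_0$. For $\kappa>\kappa_0$ the bracket decreases with $y$, so $I$ decreases with $z$.

Now take $z<z'$, both different from $z_0$, and put $\kappa=\kappa(z)$. If $z'<z_0+1/\kappa$, then $I(z',\kappa)<0$ and hence $\kappa(z')<\kappa$. Otherwise $u(z')>0\ge1+\kappa(z_0-z')$ with $z'>z_0$, and again $\kappa(z')<\kappa$. Thus both factors in (\ref{eq:ratio}) are decreasing.
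\end{IEEEproof}

\section{The extremal property}\label{sec:ext}

We now minimize the tail probability while the divergence is held fixed. Counting the degrees of freedom of an extremal log-concave density is an idea of Fradelizi and Gu\'edon \cite{FG}, and the function $K$ below is used as in the study of log-concave maximum likelihood estimators \cite{DR}. Our functional is not linear in the distribution. The method still applies because its gradient is controlled by the convolution of the other $n-1$ summands, which is again log-concave.

Call $Y$ \emph{admissible} in two cases:
\begin{itemize}
\item $Y$ has a log-concave density, and then its \emph{span} is $\delta=0$;
\item $Y=\delta(X-m/n)$, where the span $\delta$ is positive, $m$ is an integer and $X$ is discrete and log-concave.
\end{itemize}
With independent copies $Y_1,\dots,Y_n$ of $Y$, put
\[
J(Y)=P(Y_1+\dots+Y_n\ge0).
\]
Fix a sign $\sigma=\pm1$. Suppose that $Y$ takes both signs and that $\sigma\E Y<0$. For $0\le\varepsilon\le1$ define
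\[
C_\varepsilon(Y)=\min_{s>0}\E\big[e^{\sigma sY}+\varepsilon\sigma sY\big].
\]
The expectation is strictly convex in $s$, decreases near $0$, and tends to infinity at the right end of its domain. So the minimum is attained at a single point and is less than $1$. Moreover $C_\varepsilon(Y)\le C_0(Y)$, and $C_\varepsilon(Y)\to C_0(Y)$ as $\varepsilon\to0$. The term with $\varepsilon$ serves only to exclude degenerate critical points.

Both $J$ and $C_\varepsilon$ are invariant under multiplication of $Y$ by a positive number. We can therefore place the minimum at $s=1$. Then, with $c=C_\varepsilon(Y)$,
\begin{equation}
\E[e^{\sigma Y}+\varepsilon\sigma Y]=c,\qquad\E[Y(e^{\sigma Y}+\varepsilon)]=0.\label{eq:norm}
\end{equation}
Conversely, an admissible solution of (\ref{eq:norm}) takes both signs, has $\sigma\E Y<0$, and has $C_\varepsilon(Y)=c$.

Put $w(c)=\sigma(-2n\ln c)^{1/2}$. If $Y=X-x/n$ and $\sigma$ is the sign of $G(x)$, then $G(x)=w(C_0(Y))$, and (\ref{eq:main}) becomes
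\begin{equation}
J(Y)\ge T_n\big(w(C_0(Y))\big).\label{eq:goal}
\end{equation}

\begin{lemma}\label{lem:comp}
Let $Y^{(j)}$ be admissible with span $\delta_j$, and suppose that $Y^{(j)}$ satisfies (\ref{eq:norm}) with parameters $\varepsilon_j\to\varepsilon$ and $c_j\to c\in(0,1)$.
\begin{enumerate}
\item If $\delta_j\to\infty$, then $\liminf J(Y^{(j)})\ge T_n(w(c))$.
\item If the spans are bounded, then the means are bounded, and a subsequence converges in distribution to an admissible solution $Y$ of (\ref{eq:norm}). Along this subsequence $J(Y^{(j)})\to J(Y)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $V_j=\sigma Y^{(j)}$. The two equations (\ref{eq:norm}) give
\begin{equation}
\E[(1-V_j)e^{V_j}]=c_j.\label{eq:mass}
\end{equation}
The function $(1-v)e^v$ is at most $1$. It tends to $0$ at $-\infty$ and to $-\infty$ at $+\infty$.

1) The non-zero values of $V_j$ have modulus at least $\delta_j/n$. By (\ref{eq:mass}), $\liminf P(V_j=0)\ge c$ and $P(V_j>0)\to0$. For $\sigma=1$ we get
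\[
\liminf J(Y^{(j)})\ge c^n=e^{-w(c)^2/2}\ge T_n(w(c)).
\]
For $\sigma=-1$ we get $J(Y^{(j)})\to1$.

2) By (\ref{eq:mass}), a fixed interval has probability at least $c/2$ for all large $j$. Each tail of $V_j$ drops by a factor $1-c/2$ across this interval. The tails are log-concave and the spans are bounded, so the tails are uniformly exponential. In particular $\E V_j$ is bounded, and so is $\E e^{V_j}=c_j-\varepsilon_j\E V_j$.

The distributions tilted by $e^v$ are then log-concave and give a fixed positive mass to the same interval. They too have uniformly exponential tails. Hence $V_j$, $e^{V_j}$ and $V_je^{V_j}$ are uniformly integrable.

Pass to a subsequence along which $Y^{(j)}\to Y$ in distribution and $\delta_j\to\delta$, and along which $m$ is constant modulo $n$ if the spans are positive. Then $Y$ satisfies (\ref{eq:norm}). It is not constant, since a constant solution would be $0$ and would give $c=1$.

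If $\delta>0$, the point probabilities of the underlying integer variables converge. So $Y$ is admissible and $J$ converges.

If $\delta=0$, we claim that $Y$ is a weak limit of log-concave densities. Only the case $\delta_j>0$ needs an argument. The largest atom of $Y^{(j)}$ tends to $0$, since otherwise the tail bound above, applied to the integer variables, would make $Y$ constant. Divide the point probabilities by $\delta_j$ and interpolate their logarithms linearly. This gives a log-concave function. By unimodality, its integral over any interval differs from the probability of that interval by at most a constant times the largest atom. This proves the claim. Hence $Y$ has a log-concave density, the limiting sum has no atom at $0$, and $J$ converges.
\end{IEEEproof}

\begin{lemma}\label{lem:ext}
Let $\varepsilon>0$, and let $Y$ minimize $J$ among the admissible solutions of (\ref{eq:norm}). Then $Y$ is an increasing affine function of a variable of waiting time type.
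\end{lemma}

\begin{IEEEproof}
Let $p$ be the density of $Y$, with respect to Lebesgue measure or to counting measure on its lattice. Let $A<0<B$ be the ends of its support, which may be infinite. Put
\[
\psi(y)=P(y+Y_2+\dots+Y_n\ge0),\quad\omega(y)=\sigma e^{\sigma y}+\varepsilon y .
\]
Define
\[
\xi=\psi-\beta\omega-\alpha,\qquad\beta=\frac{\Cov(\psi(Y),Y)}{\Cov(\omega(Y),Y)},
\]
with $\alpha$ chosen so that $\E\xi(Y)=0$. Then also $\E[Y\xi(Y)]=0$. The denominator of $\beta$ is positive because $\omega$ is increasing. The numerator is $1/n$ times the covariance of the sum with the indicator that the sum is non-negative, and $0<J(Y)<1$. Hence $\beta>0$.

\emph{Step 1: the shape of $\xi$.} For $\delta>0$ we consider $\xi$ only on the lattice, and ``derivative'' means the difference between neighbouring points. The derivative of $\psi$ is the reflected density of $Y_2+\dots+Y_n$, so it is log-concave. The derivative of $\omega$ is strictly log-convex. Their ratio is therefore strictly log-concave where it is positive, and the set where it is at least $\beta$ is an interval.

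So $\xi$ is first strictly decreasing, then non-decreasing, and then strictly decreasing; some stages may be absent. For $n=1$ and $\delta=0$ the middle stage is a jump at $0$. This shape has the following consequence.

$(*)$ \emph{Suppose that $y_1<y_2<y_3$ and that $\xi$ is negative at $y_1$, positive at $y_2$ and negative at $y_3$. Then $\xi<0$ on $[y_3,\infty)$, and $\xi$ has at most one zero to the left of $y_1$.}

\emph{Step 2: the first order condition.} We use two kinds of log-concave perturbations $p_t$ of $p$, for small $t\ge0$.
\begin{enumerate}
\item[(i)] $p_t\propto pe^{th}$, where $h$ is Lipschitz and $\ln p+th$ is concave.
\item[(ii)] If $B<\infty$ and $\delta>0$, add mass $t$ at $B+\delta$. If $B<\infty$, $\delta=0$ and $\ln p$ is affine near $B$, continue $\ln p$ affinely up to $B+t$. Then normalize.
\end{enumerate}
Let $p_{t,\lambda}\propto p_te^{\lambda y}$. The minimum that defines $C_\varepsilon$ is non-degenerate and lies inside the domain of the moment generating function. Hence $C_\varepsilon(p_{t,\lambda})$ is continuously differentiable near $(0,0)$, with the same derivatives there as $\sigma\int\omega p_{t,\lambda}$. The derivative in $\lambda$ is $\sigma\Cov(\omega(Y),Y)\ne0$. We can therefore choose $\lambda=\lambda(t)$ so that $C_\varepsilon$ remains constant.

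After rescaling, these perturbed variables satisfy (\ref{eq:norm}), so $J$ cannot decrease along this path. As $J$ is an integral against a product of $n$ copies of the density, its derivative at $t=0$ is that of $n\int\psi p_{t,\lambda(t)}$. Here $\psi$ may be replaced by $\xi$, because the derivative of $\int\omega p_{t,\lambda(t)}$ vanishes. The tilt then contributes a multiple of $\E[Y\xi(Y)]=0$. We conclude that
\begin{equation}
\E[\xi(Y)h(Y)]\ge0\ \text{ in (i)},\qquad\xi(B+\delta)\ge0\ \text{ in (ii)}.\label{eq:first}
\end{equation}

\emph{Step 3: the kinks of $\ln p$.} For real $y$ put
\[
K(y)=\E[\xi(Y)(Y-y)_+]=\E[\xi(Y)(y-Y)_+].
\]
The function $K$ is continuous and vanishes outside $(A,B)$. Both $K$ and its one-sided derivatives tend to $0$ at $\pm\infty$. Its second derivative is the signed measure $\xi\dd P$, where $P$ is the distribution of $Y$.

Taking $h(v)=-(v-y)_+$ in (\ref{eq:first}) gives $K\le0$. Let $\nu$ be the second derivative of the convex function $-\ln p$ on $(A,B)$, interpolated linearly if $\delta>0$. For a compact interval $U\subset(A,B)$, the function $h(v)=\int_U(v-y)_+\dd\nu(y)$ is allowed in (i). Hence $\int_UK\dd\nu\ge0$. It follows that
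\begin{equation}
\ln p\ \text{is affine on every interval where}\ K<0.\label{eq:aff}
\end{equation}

\emph{Step 4: the case $K\equiv0$.} Here $\xi(Y)=0$ almost surely. By Step 1, $\xi$ is not constant on any interval when $\delta=0$, so $\delta>0$. Suppose that there are at least three atoms. The ratio in Step 1 then equals $\beta$ at two neighbouring points, and so it is smaller than $\beta$ at all others. Thus there are exactly three atoms and $\xi(B+\delta)<0$, contrary to (\ref{eq:first}). Hence $Y$ has two atoms, which is the Bernoulli case.

\emph{Step 5: the case $K\not\equiv0$.} Let $(r,r')$ be a maximal open interval on which $K<0$. The slope of $K$ is non-negative just to the left of $r$ and non-positive just to the right of $r'$; at an infinite end we take the limiting slope $0$. In between, the slope takes a negative value and later a positive value. Since $K''=\xi\dd P$, the support contains points
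\[
r\le y_1<y_2<y_3\le r'
\]
as in $(*)$.

Consequently $\xi<0$ on $[y_3,\infty)$, and $K$ is concave there. Being bounded, $K$ is non-decreasing there. If $r'$ is finite, then $K$ vanishes on $[r',\infty)$, and so $P$ has no mass to the right of $r'$. In all cases $r'=B$. It follows that $(r,B)$ is the only maximal interval on which $K<0$.

By (\ref{eq:aff}), $\ln p$ is affine on $(r,B)$. If $B$ were finite, then $\xi(B+\delta)<0$ would contradict (\ref{eq:first}). So $B=\infty$, and $r$ is finite because $p$ is integrable.

To the left of $r$ we have $K=0$, and therefore $\xi=0$ almost everywhere with respect to $P$. By $(*)$, $\xi$ has at most one zero there. If $\delta=0$, this forces $r=A$, and $Y$ is exponential. If $\delta>0$, it forces $A$ to be finite and $r\le A+\delta$, so $p$ is geometric from the second atom on.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
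It suffices to prove (\ref{eq:main}). If $x$ is at or below the lower end of the support, the left side is $1$. If $x$ is at or above the upper end, the left side is $e^{-D(x)}$, and Chernoff's bound for $T_n$ applies. For interior $x$ both sides depend continuously on a tilt of the summands, so we may assume $G(x)\ne0$. It remains to prove (\ref{eq:goal}).

Suppose that $J(Y^0)<T_n(w(c))$ for some admissible $Y^0$, where $c=C_0(Y^0)$. Put $c_\varepsilon=C_\varepsilon(Y^0)$, so that $c_\varepsilon\to c$ as $\varepsilon\to0$. Let $\mathcal A_\varepsilon$ be the set of admissible solutions of (\ref{eq:norm}), with parameters $\varepsilon$ and $c_\varepsilon$, for which $J\le J(Y^0)$. It contains a multiple of $Y^0$.

By the first part of Lemma \ref{lem:comp}, the spans in $\mathcal A_\varepsilon$ have a common bound for all sufficiently small $\varepsilon$. By the second part, $J$ attains its minimum over $\mathcal A_\varepsilon$ at some $Y^\varepsilon$, and $\E Y^\varepsilon$ stays bounded as $\varepsilon\to0$. Lemmas \ref{lem:ext} and \ref{lem:wait} give
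\[
J(Y^0)\ge J(Y^\varepsilon)\ge T_n\big(w(C_0(Y^\varepsilon))\big).
\]
Finally,
\[
c_\varepsilon\le C_0(Y^\varepsilon)\le\E e^{\sigma Y^\varepsilon}=c_\varepsilon-\varepsilon\sigma\E Y^\varepsilon ,
\]
so $C_0(Y^\varepsilon)\to c$. Letting $\varepsilon\to0$ gives $J(Y^0)\ge T_n(w(c))$, a contradiction.
\end{IEEEproof}

\section{Discussion}

Some assumption on the summands is necessary, because the $G$-transform can move a variable away from the Gaussian. Let $X$ have distribution
\[
(1-\varepsilon^4)N(0,1)+\varepsilon^4N(0,\varepsilon^{-2}).
\]
As $\varepsilon\to0$, its variance tends to $1$ and it converges to $N(0,1)$ in total variation. The mixture $(1-\varepsilon)N(0,1)+\varepsilon N(x/\varepsilon,\varepsilon^{-2})$ has mean $x$, and the log-sum inequality gives
\[
D(x)\le3\varepsilon\ln(1/\varepsilon)+\varepsilon x^2/2 .
\]
Hence $G(X)\to0$ in probability. Theorem \ref{thm:main} is thus a statement about a class: it gives the exact worst case among i.i.d.\ log-concave sums. It does not assert that $G$ improves on standardization for each member, and for binomial distributions (\ref{eq:int}) is stronger.

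The summands must also be of comparable size, since a single exponential summand could otherwise dominate. For independent log-concave summands with different distributions, all continuous or all discrete, the theorem still applies with $n=1$. The difference of two independent i.i.d.\ samples of equal size $n$ is covered with that value of $n$, by pairing the observations. We do not know whether samples of unequal sizes obey the band of the smaller size.

Corollary \ref{cor:depth} controls half-spaces in any dimension. The likelihood ratio statistic with several degrees of freedom involves curved regions instead, and we have not identified its extremal log-concave distributions.

\end{document}
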